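# Adversarial Examples Against the Blum–Blum–Shub Trapdoor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bubeck, Lee, Price and Razenshteyn (arXiv:1811.06418) built a hard robust learning task from the Blum–Blum–Shub generator. An example is an $n$-bit seed followed by its output stream, and the factorization of the modulus $N$ is meant to provide the robust classifier. A small perturbation can erase the seed. We ask which patterns the factorization then reveals in the stream, and show that there are no local ones. (i) For almost every $N$, a stream of polynomial length is statistically close to $k$-wise independent, with $k=\Omega(\sqrt{\log N/\log\log N})$. This uses no hardness assumption, and it gives lower bounds against robust classifiers that know the key. (ii) For one admissible encoding of the seed, withstanding $t\le n^{1/2-o(1)}$ bit flips takes $\Theta(t\log n)$ probes into the stream, so exhaustive search is optimal in this measure.

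## 1 Introduction

Our starting point is the paper [BLPR], where the reader will find the motivation from robust learning. Its task is hard for a learner who lacks a secret key. Here we study the same task from the side of someone who holds the key.

We first recall the construction. Put $P=2^\lambda$, and let $\mathcal P$ be the set of primes in $(P,2P]$ congruent to $3$ mod $4$. A *key* is a pair of distinct $p,q\in\mathcal P$, and $N=pq$. The group $Q_N$ of invertible squares mod $N$ has odd order, so squaring permutes it. Given $x_0\in Q_N$, let $x_i\in Q_N$ be the square root of $x_{i-1}$, represented in $\{1,\dots,N-1\}$, and let $b_i$ be its parity. We call $(b_1,\dots,b_L)$ the *stream* of the Blum–Blum–Shub (BBS) generator [BBS]. Its law for uniform $x_0$ is denoted $\mathcal B_N$.

A *seed map* is a function $\varphi:\{0,1\}^n\to Q_N$, with $n=\Theta(\lambda)$, whose value at a uniform seed is negligibly far from uniform. BLPR leave its choice open. Fix $c>1$, and let $m=\lceil n^c\rceil$ and $L=m-n$. The class $\mathcal D_0$ is uniform on $\{0,1\}^m$. An example from $\mathcal D_1$ is a uniform seed $s$ followed by the stream of $x_0=\varphi(s)$. The *accuracy at radius $\varepsilon$* of a possibly randomized classifier $A$ is

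$$\frac12\sum_{j\in\{0,1\}}\ \mathbb E_{X\sim\mathcal D_j}\ \min_{z\in\{0,1\}^m:\ \|z-X\|_2\le\varepsilon}\ \mathbb P(A(z)=j).$$

Radius $\sqrt t$ allows $t$ bit flips. Restricting perturbations to the cube only strengthens our lower bounds.

BLPR call a classifier *maximally robust* if it is accurate at radius $\Omega(\sqrt m)$. Their property (b) asserts that the key yields an efficient one. Degwekar, Nakkiran and Vaikuntanathan [DNV] noticed that the argument needs the seed almost intact. Exhaustive search repairs $O(1)$ flips, and they left the case of more flips open.

Since then, pseudorandom distributions with noise-tolerant trapdoors have been built under the name of pseudorandom codes [CG]. They cannot be obtained from generic cryptography as a black box [GGW, DMR], but this says nothing about a particular generator. The trapdoor in [CG] is a collection of hidden biased parities, each on $O(\log m)$ positions. Such parities can also be present without having been planted [BCLV]. This suggests the following question.

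> Does the BBS stream contain hidden local patterns, at positions that may depend on $p$ and $q$, from which the key holder could recognize it without the seed?

Our main result is that, for almost all keys, it does not. Every set of $k=\Theta(\sqrt{\lambda/\log\lambda})$ positions, however far apart, is almost uniform. Consequently, even with the key, neither a classifier making $k$ probes, nor a small constant-depth circuit, nor a one-pass algorithm with $o(k)$ memory is maximally robust.

Two earlier approaches bear on this question. The first is the theory of exponential sums for the power generator [FS, Bou, Gya]. Those results have the advantage of applying to individual moduli. As far as we know, however, they treat either a bounded number of positions or positions within a window of $O(\lambda)$ steps, beyond which the degrees are too large for Weil's bound.

The second approach is to assume that factoring is hard. A parity of $k$ bits with bias $L^{-k}$ can be found in time $L^{O(k)}$, and it then leads to a factoring algorithm [VV]. Given the heuristic running time of the number field sieve, this route cannot go past $k=\lambda^{1/3+o(1)}$. We reach $\lambda^{1/2-o(1)}$ with no assumption.

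We do not rule out every polynomial-size robust classifier. For an efficient seed map, that would prove $\mathsf{NP}\not\subseteq\mathsf{P/poly}$, since a nondeterministic classifier can guess the seed. In particular, bounded independence does not exclude algebraic decoders like those of [CGGMW, HS], and the question of [DNV] remains open for general algorithms. We also do not know whether $k$ can approach its trivial upper bound $2\lambda$.

Section 2 is a warm-up that isolates the role of the seed. Section 3 proves the main result, and Section 4 determines the cost of a few flips. Throughout, $\lambda$ is sufficiently large and $\log$ is in base $2$. We write $e(\theta)=\exp(2\pi i\theta)$ and $\chi_I(z)=(-1)^{\sum_{i\in I}z_i}$.

## 2 An addendum to property (b)

Say that a classifier *makes $K$ probes* if it reads the whole seed and then, adaptively, at most $K$ bits of the stream. Its computation is unrestricted and may depend on the key. Without perturbations, seven probes give accuracy $0.99$. The exhaustive search of [DNV] gives the following.

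**Proposition 2.1.** *For every key, every seed map and every integer $1\le t\le\sqrt n$, some classifier making $K=\lceil 3t\log n\rceil$ probes has accuracy $1-o(1)$ against $t$ flips.*

*Proof.* Call a string of $n+K$ bits consistent if it is a seed followed by the first $K$ bits of its stream. Answer $1$ if and only if the first $n+K$ input bits are within $t$ flips of a consistent string. This is always correct on $\mathcal D_1$.

An example from $\mathcal D_0$ can be misclassified only if some pattern of at most $2t$ flips makes its prefix consistent. There are at most $(2n+1)^{2t}$ patterns, and each succeeds with probability $2^{-K}\le n^{-3t}$. The error is therefore at most $(9/n)^t$. ∎

At radius $\sqrt n=o(\sqrt m)$ the seed is of no use, because the adversary can overwrite it with zeros. Let $g(z)=\mathbb P(A(0^n,z)=1)$, and let $U$ be uniform on $\{0,1\}^L$. The accuracy at this radius is at most

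$$\tfrac12+\tfrac12\big(\mathbb E_{\mathcal B_N}\,g-\mathbb E_U\,g\big)+\mathrm{negl}(n).\tag{1}$$

At radius $\gamma\sqrt m$, for fixed $\gamma\in(0,1]$, the adversary can also flip each stream bit independently with probability $\gamma^2/4$. This exceeds the budget with probability $e^{-\Omega(m)}$. Let $T$ be the corresponding averaging operator, so that $T\chi_I=\rho^{|I|}\chi_I$ with $\rho=1-\gamma^2/2$. The accuracy is then at most

$$\tfrac12+\tfrac12\big(\mathbb E_{\mathcal B_N}\,Tg-\mathbb E_U\,g\big)+\mathrm{negl}(n).\tag{2}$$

Whatever the seed map, a maximally robust classifier must therefore detect the stream on its own.

## 3 Bounded independence and the BBS generator

Write $\mu_I=\mathbb E_{\mathcal B_N}\chi_I$. A distribution is *$k$-wise uniform* if any $k$ of its coordinates are independent fair bits.

**Theorem 3.1.** *Let $\lambda\le L\le 2^{\lambda^{1/4}}$ and $k=\lfloor\frac1{10}\sqrt{\lambda/\log L}\rfloor$. For all but an $L^{-k}$ fraction of the keys,*

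$$\sum_{I\subseteq[L],\ 1\le|I|\le k}|\mu_I|\le L^{-k}.\tag{3}$$

*For these keys, $\mathcal B_N$ is within total variation distance $L^{-k}$ of a $k$-wise uniform distribution.*

Each $\mu_I$ is a combination of exponential sums of polynomials with at most $k$ terms and enormous degree. The idea is to avoid estimating any one such sum. Modulo $p$, the other prime enters only as a multiplier $q^{-1}$. Averaging over $q$ therefore acts like the random hash function in the leftover hash lemma, and leaves us with a collision probability. To bound it we count roots of a sparse polynomial, which costs only a factor $O(k)$ in the exponent.

The root count is due to Canetti, Friedlander, Konyagin, Larsen, Lieman and Shparlinski [CFKLLS]. We prove the version that we need.

**Lemma 3.2.** *Let $G\le\mathbb F_p^*$ have order $M$. Let $a_0,\dots,a_r\in\mathbb F_p$ with $a_0\neq0$, and let $e_0,\dots,e_r$ be integers. Suppose that the integer $R\ge1$ satisfies $R^r<M/\gcd(e_j-e_0,M)$ for $1\le j\le r$. Then $\sum_j a_jx^{e_j}$ vanishes on at most a $2/R$ fraction of $G$.*

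*Proof.* After dividing by $x^{e_0}$ we may assume $e_0=0$. Dirichlet's approximation theorem gives an integer $1\le v\le R^r$ and integers $d_j\equiv ve_j\pmod M$ with $|d_j|\le M/R$. The hypothesis implies $d_j\ne0$ for $j\ge1$.

For independent uniform $x,y\in G$, the element $xy^v$ is uniform. The value of the sum at this element is
$$a_0+\sum_{j\ge1}a_jx^{e_j}y^{d_j}.$$
For fixed $x$ this is a Laurent polynomial in $y$ with nonzero constant term, so it has at most $2M/R$ roots. ∎

Call $p\in\mathcal P$ *good* if $\gcd(2^d-1,\,p-1)\le\sqrt P$ for all $1\le d<L$. We will use two facts. First, $|\mathcal P|-1\ge P/(2\lambda)$, by the prime number theorem in progressions. Second, the parameters of Theorem 3.1 satisfy

$$\lambda\ge100\,k^2\log L,\qquad k\ge\log L,\qquad \lambda/k\ge10\sqrt\lambda.\tag{4}$$

**Lemma 3.3.** *All but an $L^{-2k}$ fraction of $\mathcal P$ is good.*

*Proof.* We use Rankin's trick with $\sigma=1/\log L\le1/3$. Fix $1\le d<L$. The number $2^d-1$ has at most $L-2$ prime factors $\ell$, all odd. Each satisfies $\ell^{\sigma-1}<1/2$, and
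$$\sum_\ell\ell^{\sigma-1}\le\sum_{j=3}^Lj^{\sigma-1}\le2\ln L.$$
Since $(1-z)^{-1}\le\exp(2z)$ on $[0,1/2]$, we get

$$\sum_{D\mid 2^d-1,\ D>\sqrt P}\frac1D\ \le\ P^{-\sigma/2}\prod_\ell\big(1-\ell^{\sigma-1}\big)^{-1}\ \le\ L^4P^{-\sigma/2}.$$

If $p$ is not good, then $p-1$ is a multiple of such a $D$ for some $d$. Each $D$ accounts for at most $2P/D$ values of $p$. The fraction of primes that are not good is thus at most $4\lambda L^5P^{-\sigma/2}$. By (4), $P^{-\sigma/2}\le2^{-50k^2}\le L^{-50k}$, which proves the lemma. ∎

*Proof of Theorem 3.1.* Fix a good $p$ and a set $I$ with $1\le|I|\le k$. Let $q$ be uniform in $\mathcal P\setminus\{p\}$.

**Step 1: Fourier expansion.** Define $\psi:\mathbb Z_N\to\{\pm1\}$ to be $1$ on $\{0,\dots,(N-1)/2\}$ and $-1$ elsewhere. With $\bar2$ denoting the inverse of $2$ mod $N$, we have $(-1)^{b_i}=\psi(\bar2x_i)$. Expand
$$\psi(y)=\sum_{|h|<N/2}\hat\psi(h)\,e(hy/N).$$
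Here $\hat\psi(0)=1/N$. For $h\ne0$, summing a geometric series gives $|\hat\psi(h)|\le 2/(N|\sin(\pi h/N)|)\le1/|h|$.

Set $\omega(0)=1/P$, and $\omega(h)=1/|h|$ for $0<|h|\le2P^2$. These weights dominate $|\hat\psi|$ and do not depend on $q$. They satisfy

$$\sum_h\omega(h)\le4\lambda,\qquad\sum_{p\mid h}\omega(h)\le4\lambda/P.\tag{5}$$

The last state $x_L$ is uniform in $Q_N$, and $x_i=x_L^{2^{L-i}}$. For an integer vector $h=(h_i)_{i\in I}$, put

$$f_h(X)=\sum_{i\in I}h_iX^{2^{L-i}},\qquad S_N(h)=\mathbb E_{x\in Q_N}\,e\big(\bar2f_h(x)/N\big).$$

Multiplying out the expansions yields

$$|\mu_I|\le\sum_{h\in\mathbb Z^I,\ \|h\|_\infty\le2P^2}|S_N(h)|\prod_{i\in I}\omega(h_i).\tag{6}$$

**Step 2: collisions.** Suppose that $p\nmid h_{i_0}$ for some $i_0\in I$, and let $\tau\in\mathbb F_p$. We apply Lemma 3.2 to $f_h-\tau$ on the group $Q_p$ of nonzero squares mod $p$. Its order $M=(p-1)/2\ge P/2$ is odd.

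Take $e_0=2^{L-i_0}$. There are at most $k$ other exponents, counting $0$. Up to sign and a power of two, each differs from $e_0$ by $1$ or by $2^d-1$ with $1\le d<L$. As $p$ is good, $M/\gcd(e_j-e_0,M)\ge\sqrt P/2$. We may therefore take $R=\lfloor P^{1/(3k)}\rfloor$, and by (4),

$$\mathbb P_{u\in Q_p}\big(f_h(u)=\tau\big)\le2/R\le P^{-1/(4k)}.\tag{7}$$

**Step 3: averaging over $q$.** For the same $h$, let $V(a)=\mathbb E_{u\in Q_p}\,e(af_h(u)/p)$. Parseval's identity and (7) give

$$\sum_{a\in\mathbb F_p}|V(a)|^2=p\cdot\mathbb P_{u,u'\in Q_p}\big(f_h(u)=f_h(u')\big)\le2P^{1-1/(4k)}.$$

By the Chinese remainder theorem, $Q_N\cong Q_p\times Q_q$ and
$$\frac1N\equiv\frac{q^{-1}\bmod p}{p}+\frac{p^{-1}\bmod q}{q}\pmod 1.$$
Thus $S_N(h)$ is the product of $V((2q)^{-1}\bmod p)$ and a factor of modulus at most $1$.

The possible values of $q$ lie in an interval of length less than $p$, so they give distinct arguments of $V$. There are at least $P/(2\lambda)$ of them. By Cauchy–Schwarz and (4),

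$$\mathbb E_q|S_N(h)|\le\big(4\lambda P^{-1/(4k)}\big)^{1/2}\le P^{-1/(10k)}\le L^{-10k}.\tag{8}$$

**Step 4: summing up.** Average (6) over $q$. By (5), all the vectors $h$ together have weight at most $(4\lambda)^k$. Those with every entry divisible by $p$ have weight at most $(4\lambda)^k/P$, and (8) applies to the others. Hence
$$\mathbb E_q|\mu_I|\le(4\lambda)^k\big(L^{-10k}+1/P\big)\le L^{-8k}.$$
There are at most $L^k$ sets $I$. By Markov's inequality, (3) fails for at most an $L^{-6k}$ fraction of the $q$. Together with Lemma 3.3, this proves the first assertion.

For the second we use the correction of Alon, Goldreich and Mansour [AGM]. Let $\beta$ be the left side of (3). For each nonzero term of that sum, let $U_I$ be uniform on $\{z:\chi_I(z)=-\operatorname{sign}\mu_I\}$. Every other nontrivial character has mean zero under $U_I$. So the mixture
$$\mathcal B'=\frac{\mathcal B_N+\sum_I|\mu_I|\,U_I}{1+\beta}$$
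is $k$-wise uniform, and it is within distance $\beta$ of $\mathcal B_N$. ∎

We return to the BLPR task, where $L\le n^c$ and $k=\Theta(\sqrt{n/\log n})$.

**Corollary 3.4.** *Fix a key satisfying (3), any seed map, and constants $d\ge1$ and $\gamma\in(0,1]$. The following hold for classifiers that may depend arbitrarily on the key.*

*a. A classifier making $k$ probes has accuracy at most $1/2+\mathrm{negl}(n)$ at radius $\sqrt n$.*

*b. An AND/OR/NOT circuit of depth $d$ and size $\exp(n^{\alpha/d})$ has accuracy at most $1/2+o(1)$ at radius $\sqrt n$. Here $\alpha>0$ is an absolute constant.*

*c. A classifier that is given the seed and reads the stream once, in any fixed order, with $o(k)$ bits of memory has accuracy at most $1/2+o(1)$ at radius $\gamma\sqrt m$.*

*d. Let $\Phi=\sum_Iw_I\chi_I$ be a vote of parities of arbitrary lengths, with integer weights and $\sum_I|w_I|\le W$. The classifier $\mathbf 1[\Phi>0]$ has accuracy at most $1-\frac1{4W+2}+\mathrm{negl}(n)$ at radius $\gamma\sqrt m$.*

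Item d excludes decoders like those of [CG, BCLV], which are votes of polynomially many parities with negligible error.

*Proof.* In (1) and (2) we may replace $\mathcal B_N$ by the $k$-wise uniform distribution $\mathcal B'$ at negligible cost. By averaging, we may also fix the classifier's coins.

(a) A decision tree of depth $k$ reaches each leaf with the same probability under $\mathcal B'$ as under $U$.

(b) Braverman's theorem [Bra], with the parameters of Tal [Tal], says that $(\log(S/\eta))^{O(d)}$-wise uniformity determines the acceptance probability of a circuit of size $S$ and depth $d$ up to $\eta$. Take $\eta=1/S$ and $\alpha$ small.

(c) We use the decomposition of Forbes and Kelley [FK]. Number the stream bits in the order in which they are read. Let $w=2^{o(k)}$ bound the number of memory states, and put $\ell=\lfloor k/2\rfloor$.

For a state $v$ after step $i$, let $g_v(z_{i+1},\dots,z_L)$ be the answer obtained when starting from $v$. Consider the Fourier expansion of the indicator of reaching $v$, and let $H_v(z_1,\dots,z_i)$ be its part with $|I|=\ell$ and $\max I=i$. Splitting each set of size at least $\ell$ after its $\ell$-th element gives
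$$g=g^{<\ell}+\sum_vH_vg_v,$$
where $g^{<\ell}$ is the part of $g$ of degree less than $\ell$.

The mean of $Tg^{<\ell}$ under $\mathcal B'$ is $\mathbb E_Ug$. Since $H_v$ and $g_v$ involve disjoint variables, $|T(H_vg_v)|\le\rho^\ell|H_v|$. Since $2\ell\le k$, we have $\mathbb E_{\mathcal B'}H_v^2=\mathbb E_UH_v^2\le1$. Therefore
$$|\mathbb E_{\mathcal B'}Tg-\mathbb E_Ug|\le Lw\rho^\ell=o(1).$$

(d) Let $\Psi(z)=2\Phi(0^n,z)-1$ and $W'=2W+1$, so that $1\le|\Psi|\le W'$. Let $\zeta_j$ be the robust error on $\mathcal D_j$. The perturbations of Section 2 show that
$$\mathbb E_U\Psi\le-1+2W'\zeta_0,\qquad\mathbb E_{\mathcal B'}T\Psi\ge1-2W'\big(\zeta_1+\mathrm{negl}(n)\big).$$
Only parities of length more than $k$ contribute to the difference of these means, so it is at most $W'\rho^k$. Hence $(\zeta_0+\zeta_1)/2\ge1/(2W')-\mathrm{negl}(n)$. ∎

Theorem 3.1 also covers much longer streams. Taking $\lambda=(\log L)^{O(d)}$ in the proof of (b) shows that, for almost all moduli, BBS is an unconditional generator with polylogarithmic seed against depth-$d$ circuits of size $\mathrm{poly}(L)$.

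## 4 Adversarial examples from a few flips

Erasing the seed takes $n$ flips. We now show that the damage starts much earlier, and that Proposition 2.1 is tight up to a constant factor. For this we have to specify the seed map. We use subset-product hashing, as in [IN]. Let $n=4\lambda$, draw $g_0,\dots,g_n$ independently and uniformly from $Q_N$, and set

$$\varphi(s)=g_0\prod_{i=1}^ng_i^{s_i}.$$

The classifier knows the $g_i$ as well as $p$ and $q$.

**Theorem 4.1.** *Fix a key satisfying (3). With probability $1-o(1)$ over $g_0,\dots,g_n$, the function $\varphi$ is a seed map and the following holds for every integer $1\le t\le k/\log n$. Any classifier making at most $\frac1{20}t\log n$ probes has accuracy at most $1/2+o(1)$ against $t$ flips.*

*Proof.* For $s\ne s'$ the ratio $\varphi(s)/\varphi(s')$ is uniform in $Q_N$. By the leftover hash lemma, the expected distance of $\varphi(s)$ from uniform is at most $\sqrt{|Q_N|2^{-n}}\le2^{-\lambda}$. So $\varphi$ is a seed map with probability $1-o(1)$.

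Fix $t$, and put $K=\lfloor\frac1{20}t\log n\rfloor\le k$. Choose disjoint blocks $J_1,\dots,J_t$ of seed positions, each of size $B=\lfloor n/t\rfloor\ge\sqrt n$. The adversary leaves examples from $\mathcal D_0$ alone. In an example from $\mathcal D_1$, it flips one uniformly random position $i_j$ in each block $J_j$.

The perturbed seed $s'$ is uniform and independent of $(i_1,\dots,i_t)$. Given $s'$, the true initial state is

$$x_0=y\,u_{i_1}\cdots u_{i_t},\qquad\text{where } y=\varphi(s')\text{ and }u_i=g_i^{1-2s_i'}.$$

For fixed $s'$ and random $g_0,\dots,g_n$, the elements $y,u_1,\dots,u_n$ are independent and uniform in $Q_N$.

Fix $I$ with $1\le|I|\le K$. Let $F_0(x)$ be the value of $\chi_I$ on the stream of $x$, minus $\mu_I$. For $1\le j\le t$ define

$$F_j(x)=\frac1B\sum_{i\in J_j}F_{j-1}(xu_i).$$

The conditional mean of $\chi_I$ given $s'$ is then $\mu_I+F_t(y)$. Each $F_j$ has mean zero on $Q_N$, whatever the $u_i$ are.

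We bound a high moment of $F_t$. For i.i.d. centered variables $X_1,\dots,X_B$ and $r\ge2$, symmetrization and Khintchine's inequality give

$$\Big\|\frac1B\sum_iX_i\Big\|_r\le2\sqrt{r/B}\ \|X_1\|_r.$$

Condition on $x$ and on the $u_i$ from the blocks before $J_j$. The summands of $F_j(x)$ are then i.i.d., each distributed as $F_{j-1}$ at a uniform point. Take $r=2\lceil\log^2n\rceil$, so that $2\sqrt{r/B}\le n^{-1/5}$. With norms taken over $x$ and all the $u_i$, we obtain $\|F_j\|_r\le n^{-1/5}\|F_{j-1}\|_r$. Since $|F_0|\le2$, it follows that $\|F_t\|_r\le2n^{-t/5}$, and hence

$$\mathbb P\big(|F_t(y)|>2n^{-t/10}\big)\le n^{-tr/10}.$$

Call $s'$ *bad* if this event occurs for some $I$. There are at most $L^K\le n^{ct\log n/20}$ sets $I$, so each $s'$ is bad with probability at most $n^{-3}$. By Markov's inequality and a union bound over $t$, with probability $1-o(1)$ the fraction of bad $s'$ is at most $1/n$ for every $t$. Fix such $g_0,\dots,g_n$.

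If $s'$ is not bad, then by (3) every nonempty parity of at most $K$ stream bits has conditional bias at most
$$L^{-k}+2n^{-t/10}\le3\cdot4^{-K}.$$
Once $s'$ and its coins are fixed, the classifier is a decision tree of depth $K$ on the stream. Such a tree has Fourier degree at most $K$. Its Fourier $\ell_1$ norm is at most $2^K$, because the indicator of each leaf has norm $1$. Its advantage over a uniform stream is therefore at most $3\cdot2^{-K}$.

The observed seed is uniform in both classes, so the accuracy is at most $\frac12+\frac12(3\cdot2^{-K}+1/n)=\frac12+o(1)$. ∎

For this instance of the BLPR task, Proposition 2.1 and Theorem 4.1 give the following replacement for property (b).

b′. For $1\le t\le k/\log n=\Theta(\sqrt n/\log^{3/2}n)$, classifying against $t$ flips with the key takes $\Theta(t\log n)$ probes. In particular, $O(\log n)$ probes suffice if and only if the number of flips is bounded.
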